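# A Tight Result on the Complexity of Heuristic Estimates Computed by Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A heuristic for $A^\star$ can be computed by searching a simplified model of the problem, and that search can be guided by further models. Hansson, Mayer and Valtorta proved that, up to ties, $A^\star$ gains nothing from searching a chain of relaxed models. They left open what happens when a model is split into factors.

We determine the cost, in node expansions, of searching a tree of finite models in which the distances in the children, combined by sums and maxima, are lower bounds on the distances in the parent. We consider all algorithms that find optimal solutions given only this guarantee. On a non-pathological instance, the least possible cost equals the hitting number of an explicit family of sets. On any instance, it exceeds that number by at most the solution length. If $N$ models are searched, a single algorithm comes within a factor $N$ of the hitting number for forward search, and $2N$ for bidirectional search. This counts all its expansions on non-pathological instances, and otherwise those made before its lower bound reaches the optimal cost. Neither factor can be reduced for any tree, even by randomization. For forward search, we also obtain a necessary and sufficient condition for factoring to reduce the number of necessary expansions. It is a matching condition for one factor and is NP-complete to test for two.

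## 1 Introduction

This paper strengthens the theorem of Hansson, Mayer and Valtorta [8] on the cost of computing heuristics by search, and supplies a converse. We first compare the old and new results informally. Throughout, the cost of solving a problem is the number of node expansions in the problem and in all the models consulted.

Let $P'$ be a relaxation of $P$, and let $P''$ be a relaxation of $P'$ that can be solved without search. Extending Valtorta [16], the authors of [8] proved

$$A^\star(P\leftarrow P'\leftarrow P'')\ \preceq\ A^\star(P\leftarrow P''). \tag{1}$$

That is, a node that is surely (possibly) expanded when $P''$ guides the search of $P$ directly is also surely (possibly) expanded when $P''$ guides an intermediate search of $P'$. Holte, Perez, Zimmer and MacDonald [9] treated abstractions $\phi$ that may merge states. If blind search surely expands $n$, then $A^\star$, with a heuristic computed by blind search in the abstract space, expands $n$ or $\phi(n)$.

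Both results concern particular algorithms, and neither covers factored models. Nor do they say how much a useful abstraction can save: the condition of [9] can underestimate the necessary work by an unbounded factor (Section 3). Later algorithms search hierarchies more economically [5, 10, 11], but we know of none that has been proved close to the best possible algorithm on each instance.

We associate with a hierarchy a family of small sets of expansions. A set that meets all of them is a *cover*, and $\tau$ is the least size of a cover. Let $\mathrm{OPT}$ be the least cost, on the given instance, of any algorithm that finds optimal solutions in all hierarchies of the same shape. Let $\ell$ be the number of arcs in an optimal solution. Our first result (Theorems 1 and 4) is

$$\tau\ \le\ \mathrm{OPT}\ \le\ \tau+\ell. \tag{2}$$

Moreover $\mathrm{OPT}=\tau$ on *non-pathological* instances, those in which the models strictly underestimate costs along some optimal solution.

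The algorithm that attains OPT depends on the instance. Our second result (Theorems 5 and 6) concerns a single algorithm, Balance. Suppose that $N$ models, including the base level, are searched. On every non-pathological instance,

$$\mathrm{cost}(\text{Balance})\ \le\ \begin{cases}N\cdot\mathrm{OPT}&\text{for forward search,}\\ 2N\cdot\mathrm{OPT}&\text{for bidirectional search.}\end{cases} \tag{3}$$

These constants are the best possible for every shape of hierarchy. On other instances, (3) bounds the work done before the algorithm's lower bound reaches the optimal cost.

Result (1) and the theorem of [9] follow by considering one set of our family for each base-level node (Theorem 2). More generally, a model that merges at most $k$ states into one reduces $\tau$ by a factor of at most $k$, wherever it occurs in the hierarchy (Theorem 3). Theorem 7 addresses the question about factoring raised in [8].

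Several of our tools are borrowed. Proving an expansion necessary by inserting an unseen arc is the method of Dechter and Pearl [3]. Eckerle et al. [4] used it to find pairs of states of which a bidirectional search must expand one. Chen et al. [2] turned such pairs into a vertex cover bound and an algorithm with the tight factor 2. Those papers concern a single state space with free heuristics, and are the counterparts of our case $N=1$. Repeatedly refining the cheapest optimistic solution is the idea of Raphael [15], and our accounting is that of Bar-Yehuda and Even [1]. The condition on reciprocals in Theorems 5 and 6 has analogues in the combination of given algorithms [6, 12].

Section 2 gives definitions and Section 3 an example. Section 4 proves the lower bounds, and Section 5 shows how closely they can be attained. Section 6 treats factoring, and Section 7 discusses the meaning and scope of the results.

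## 2 Background

### 2.1 State Spaces and Hierarchies

A *state space* is a finite directed graph with nonnegative arc costs. Parallel arcs are allowed. A *hierarchy* is a finite rooted tree whose vertices $t$, called *models*, carry state spaces $P_t$. We write $d_t(x,y)\in[0,\infty]$ for distance in $P_t$.

The root $0$ is the base-level problem. It has an initial state $I$ and a goal $G$, with $C^*=d_0(I,G)<\infty$. We put $g(n)=d_0(I,n)$.

Each model is either *searched* or *solved*. The root is searched. Solved models are leaves, and their distances are available at no cost.

For each child $j$ of $t$ there is a map $\phi_j$ from the states of $P_t$ to those of $P_j$. The image of $G$ in $P_t$ is denoted by $G_t$.

Each searched model $t$ has a *combining rule* $\Psi_t$. This is an expression built with $+$ and $\max$ from the constant $0$ and one variable for each child, in which every variable occurs. We write $\Psi_t[z_j]$ for its value on the tuple $(z_j)$ indexed by the children. Such a rule is nondecreasing, subadditive and positively homogeneous. It vanishes at zero and is at least as large as each argument.

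The estimate supplied to $t$ by its children is

$$H_t(x,y)=\Psi_t[d_j(\phi_jx,\phi_jy)].$$

We require only that, in every searched model,

$$H_t(u,v)\le c\qquad\text{for each arc of cost $c$ from $u$ to $v$.} \tag{4}$$

A chain of relaxed models is the case in which each $P_j$ is a supergraph of its parent, the maps are inclusions, and the rules are identities. The definition also includes abstractions that do not increase distances [9, 14], and factored or additive abstractions [17], for which the rule is a sum. The *shape* of a hierarchy consists of the tree, the labels "searched" and "solved," and the rules.

### 2.2 Search Algorithms

An algorithm is given the shape, the state sets, the maps, $I$, $G$, and the distances in the solved models. It learns the arcs of searched models only through expansions. The forward expansion $(t,+,u)$ reveals the arcs leaving $u$ in $P_t$, with their costs. The backward expansion $(t,-,v)$ reveals those entering $v$.

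> An algorithm is *admissible* if, on every hierarchy of the given shape, it returns an optimal solution made of arcs that it has revealed. A randomized algorithm must do so with probability one, and its cost is its expected number of expansions.

We call $(t,+)$ and $(t,-)$ the *channels* of $t$. The letter $K$ always denotes a set of channels containing $(0,+)$. Forward search uses the $N$ forward channels, and bidirectional search uses all $2N$. For a given hierarchy, $\mathrm{OPT}_K$ is the infimum of the costs of admissible algorithms that use only channels in $K$.

A state is *known* if it is $I$, $G$, an end of a revealed arc, or the image of a known state. The algorithms we construct expand only known states. Our lower bounds do not need this restriction.

> A hierarchy is *non-pathological* (for $K$) if some optimal solution satisfies $H_0(u,v)<d_0(u,v)$ on each of its arcs $(u,v)$. When $(0,-)\notin K$, we require only $H_0(u,G)<d_0(u,G)$ for each of these arcs.

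The second, weaker condition is that of Dechter and Pearl [3].

### 2.3 Nested $A^\star$

The hierarchical algorithm of [8] extends to our setting as follows. A *call* $(t,x)$ is an $A^\star$ search of $P_t$ from $x$ to $G_t$ with the heuristic $H_t(\cdot,G_t)$. To evaluate this heuristic at $x$ and at each generated state $n$, it makes the calls $(j,\phi_jx)$ and $(j,\phi_jn)$ for the searched children $j$.

Put $f(n)=d_t(x,n)+H_t(n,G_t)$. The call *surely expands* $n$ if $f(n)<d_t(x,G_t)$. It *possibly expands* $n$ if $f(n)$ is finite and $f(n)\le d_t(x,G_t)$.

The call $(0,I)$ is *surely made*. So are the calls that a surely made call issues for its starting state and for successors of the states it surely expands. The sure expansions of nested $A^\star$ are those of its surely made calls. Its possible expansions are defined in the same way, with "possibly" throughout.

## 3 A Motivating Example

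Let $P$ have an arc $I\to G$ of cost $2M+1$, and the unit-cost arcs

$$I\to s,\qquad I\to a_1\to\cdots\to a_M.$$

Let $P'$ have the unit-cost arcs

$$I\to G,\qquad I\to a,\qquad I\to s_1\to\cdots\to s_M,\qquad b_M\to\cdots\to b_1\to G.$$

The map $\phi$ fixes $I$ and $G$, sends each $a_i$ to $a$, and sends $s$ to $s_1$.

Blind search of $P$ surely expands $M+2$ states. Computing the heuristic value of $s$ also takes at least $M$ expansions, in whatever directions they are made. With fewer, an arc from some $s_i$ to some $b_l$ could be overlooked.

Yet three expansions solve the problem: $I$ and $s$ in $P$, and $a$ in $P'$. The last shows that no $a_i$ leads to the goal. Thus it can be arbitrarily wasteful to ignore the model, to evaluate its heuristic at every generated node, or to run these two methods side by side.

Now add a unit-cost arc $a\to s_1$ to $P'$. The same three expansions still satisfy the condition of [9], but an admissible forward algorithm needs at least $M$. If it left some $a_i$ and some $s_l$ unexpanded, it could not exclude an arc $s_l\to G$ of cost $0$ together with an arc $a_i\to G$ of cost $l$. These arcs respect (4) and give a solution of cost $i+l\le2M$.

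A sharp bound must therefore relate a state to more than its own image. The next section does so.

## 4 The Limitations of Abstraction

We begin by describing the ways in which a cheaper solution could be hidden. A *route* $W$ from $x$ to $y$ in model $t$ has a cost $|W|$ and a *support*, which is a set of expansions. There are two kinds of route, defined from the leaves upward.

> The *plain* route has cost $d_t(x,y)$ and empty support.
>
> If $t$ is searched, a *shortcut* consists of a pair $(u,v)$ of states of $P_t$, called its *jump*, and a route $W_j$ from $\phi_ju$ to $\phi_jv$ in each child $j$. Its cost is
> $$|W|=d_t(x,u)+\Psi_t[\,|W_j|\,]+d_t(v,y).$$
> Its support consists of $(t,+,u)$, $(t,-,v)$, and the supports of the $W_j$.

A support has at most one member in each channel. A route *avoids* a set of expansions if its support is disjoint from that set.

> A route from $I$ to $G$ in the root is *critical* if its cost is less than $C^*$. A *cover* is a set of expansions that meets the support of every critical route. A *full cover* meets the support of every shortcut from $I$ to $G$ of cost at most $C^*$.

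Let $\tau_K$ be the least size of a cover within the channels $K$. Such a cover exists, because every critical route is a shortcut and so has a member in channel $(0,+)$.

A route can be *moved* to new endpoints in the same model. A plain route stays plain, and a shortcut keeps its jump and subroutes. Moving does not change the support.

**Lemma 1.** *Let $t$ be searched.*

*(a) $H_t(x,y)\le d_t(x,y)$ for all $x,y$.*

*(b) For each child $j$, let $W_j$ be a route from $\phi_ju$ to $\phi_jv$, and move it to a route $W'_j$ from $\phi_ju'$ to $\phi_jv'$. Then*

$$\Psi_t[\,|W'_j|\,]\le d_t(u',u)+\Psi_t[\,|W_j|\,]+d_t(v,v'). \tag{5}$$

The triangle inequality in the children and the subadditivity of $\Psi_t$ give the triangle inequality for $H_t$. Summing (4) along a cheapest path proves (a). For either kind of route,

$$|W'_j|\le d_j(\phi_ju',\phi_ju)+|W_j|+d_j(\phi_jv,\phi_jv').$$

Applying $\Psi_t$, subadditivity and (a) proves (b). $\Box$

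**Theorem 1.** *The expansions made by an admissible algorithm form a cover (with probability one, if it is randomized).*

Let $W$ be a critical route. For each shortcut occurring in $W$, say in model $t$ with jump $(u,v)$ and subroutes $W_j$, add to $P_t$ an arc from $u$ to $v$ of cost $\Psi_t[\,|W_j|\,]$. This cost is finite because $|W|$ is. Denote the new distances by $\tilde d$.

Clearly $\tilde d\le d$. If $V$ is any route occurring in $W$, from $x$ to $y$ in model $t$, then

$$\tilde d_t(x,y)\le|V|. \tag{6}$$

For a shortcut, this follows by using the new arc.

The old arcs still satisfy (4), since no distance has grown. The new arcs satisfy (4) by (6) applied to the subroutes. We therefore have a hierarchy of the same shape, with the same states, maps and solved models. By (6), its optimal cost is less than $C^*$.

Only expansions in the support of $W$ reveal a new arc. A run that makes none of them proceeds identically on the two hierarchies, and returns a path of old arcs. That path is not optimal in the new hierarchy, so such runs have probability zero. As there are finitely many routes, the theorem follows. $\Box$

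The next theorem carries the argument of [8] over to routes.

**Theorem 2.** *The sure expansions of nested $A^\star$ form a cover, and its possible expansions form a full cover.*

We prove the following claim by induction from the leaves, and apply it to the call $(0,I)$. Let the call $(t,x)$ be surely (possibly) made. Let $W$ be a shortcut from $x$ to $G_t$ whose cost is finite and less than (at most) $d_t(x,G_t)$. Then the support of $W$ contains a sure (possible) expansion.

Let $(u,v)$ be the jump of $W$. If the call surely (possibly) expands $u$, we are done. Otherwise, follow a cheapest path from $x$ to $u$ as far as the first state $p$ that it does not surely (possibly) expand. In both versions of the claim,

$$|W|<d_t(x,p)+H_t(p,G_t). \tag{7}$$

By the choice of $p$, the calls $(j,\phi_jp)$ are surely (possibly) made. Move each subroute $W_j$ to a route $W'_j$ from $\phi_jp$ to $G_j$. By (5) and (7),

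$$\Psi_t[\,|W'_j|\,]\le|W|-d_t(x,p)<\Psi_t[d_j(\phi_jp,G_j)].$$

Hence $|W'_j|<d_j(\phi_jp,G_j)$ for some $j$. This $W'_j$ must be a shortcut, and its support is contained in that of $W$. The induction hypothesis applies to it. $\Box$

To recover (1), let $h_2$ be the distance to the goal in $P''$. The route with the jump $(n,G)$ in both $P$ and $P'$ costs $g(n)+h_2(n)$. Its only forward expansions are those of $n$ at the two levels, so Theorem 2 gives both theorems of [8]. (A set of goals is handled by adding to each model a new goal, reached from the old ones at no cost.) The jumps $(n,G)$ and $(\phi n,\phi G)$ give the theorem of [9] in the same way.

We next bound the benefit of an individual model. To *remove* a searched model $j$ with parent $t$, attach each child $i$ of $j$ to $t$ by the map $\phi_i\phi_j$, and substitute $\Psi_j$ for the variable of $j$ in $\Psi_t$. Condition (4) is preserved, by Lemma 1(a). Removing all searched models other than the root leaves a single $A^\star$ search with a free heuristic, which we call *direct* $A^\star$.

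**Theorem 3.** *Let $\mathcal H'$ be obtained from $\mathcal H$ by removing $j$. Every cover (full cover) of $\mathcal H'$ is a cover (full cover) of $\mathcal H$. If no state has more than $k$ preimages under $\phi_j$, then, for forward search and for bidirectional search,*

$$\tau(\mathcal H)\le\tau(\mathcal H')\le k\,\tau(\mathcal H).$$

*In particular, removing a searched model with an injective map leaves $\tau$ unchanged.*

Routes from $I$ to $G$ with no jump in the parent $t$ are the same in the two hierarchies. We need only consider routes with a jump $(u,v)$ in $t$.

Given such a route in $\mathcal H$, replace its subroute $W_j$ by routes $V_i$ from $\phi_i\phi_ju$ to $\phi_i\phi_jv$, one for each child $i$ of $j$. If $W_j$ is plain, take plain routes. Otherwise, move the subroutes of $W_j$. Lemma 1 gives $\Psi_j[\,|V_i|\,]\le|W_j|$ in both cases. We obtain a shortcut in $\mathcal H'$ of no greater cost, whose support is contained in the original support. This proves the first assertion and the first inequality.

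Conversely, given such a route in $\mathcal H'$, insert the jump $(\phi_ju,\phi_jv)$ in $j$. This gives a route of the same cost in $\mathcal H$. Its support gains only $(j,+,\phi_ju)$ and $(j,-,\phi_jv)$. A cover of $\mathcal H$ therefore becomes a cover of $\mathcal H'$ when each expansion in $j$ is replaced by the expansions, in the same direction, of its preimages in $t$. $\Box$

For chains of relaxations, these arguments also give a comparison of actual runs, with ties included.

**Corollary 1.** *Let $P,P^1,\dots,P^n$ be a chain of relaxed models with $P^n$ solved. Let $A$ be a deterministic forward algorithm that returns a revealed optimal solution on all such chains. Under some tie-breaking rule, every state that $A^\star(P\leftarrow P^n)$ expands before selecting the goal is expanded by $A$ at some level.*

Let $h$ be the distance to $G$ in $P^n$, and suppose $g(s)+h(s)<C^*$. Adding an arc $s\to G$ of cost $h(s)$ to every model gives another chain of relaxations. It has a cheaper solution and the same distances in $P^n$. As in Theorem 1, $A$ must expand $s$ at some level.

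Also, $A$ expands every non-goal state of some simple optimal path, since it reveals the arcs of that path. The states on the path with $g+h=C^*$ form a final segment. Once $A^\star$ has expanded the states with $g+h<C^*$, the first state of this segment is open with its optimal $g$-value. Break ties by following the segment. $\Box$

## 5 The Power of Abstraction

Routes are defined through true distances, which an algorithm does not know. Nevertheless, the cheapest route that avoids the expansions already made can be computed from what they have revealed.

Let $X$ be the set of expansions made so far, and let $e_t$ denote distance along revealed arcs. Put $L_t=d_t$ for solved models. For searched models, put

$$L_t(x,y)=\min\Big\{e_t(x,y),\ \min_{u,v}\big(e_t(x,u)+\Psi_t[L_j(\phi_ju,\phi_jv)]+e_t(v,y)\big)\Big\}, \tag{8}$$

where $u$ and $v$ range over states with $(t,+,u)\notin X$ and $(t,-,v)\notin X$.

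**Lemma 2.** *$L_t(x,y)$ is the least cost of a route from $x$ to $y$ that avoids $X$. The minimizing choices in (8) describe such a route.*

We use induction from the leaves, the case of a solved model being immediate. Since $d_t\le e_t$, the minimizing choices describe a route that avoids $X$ and costs at most $L_t(x,y)$. It remains to show that $L_t(x,y)\le|W|$ for every route $W$ of finite cost that avoids $X$.

Suppose that $W$ is plain, and take a cheapest path from $x$ to $y$. If all its arcs are revealed, then $e_t(x,y)=|W|$. Otherwise, let $u'$ be the tail of its first unrevealed arc and $v'$ the head of its last. The pair $(u',v')$ is allowed in (8). By induction $L_j\le d_j$, so Lemma 1(a) bounds its term by

$$e_t(x,u')+d_t(u',v')+e_t(v',y)=|W|.$$

Suppose that $W$ has a jump $(u,v)$. On a cheapest path from $x$ to $u$, let $u'$ be the first state not expanded forward. On a cheapest path from $v$ to $y$, let $v'$ be the last state not expanded backward. Both exist because $W$ avoids $X$. We have $e_t(x,u')=d_t(x,u')$ and $e_t(v',y)=d_t(v',y)$.

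Move the subroutes $W_j$ so that they run from $\phi_ju'$ to $\phi_jv'$. They still avoid $X$. By induction and (5), the term of $(u',v')$ in (8) is at most

$$d_t(x,u')+d_t(u',u)+\Psi_t[\,|W_j|\,]+d_t(v,v')+d_t(v',y)=|W|.\qquad\Box$$

Write $L=L_0(I,G)$ and $e=e_0(I,G)$. Lemma 2 shows that

$$L\le C^*\le e,\qquad\text{and}\qquad L=C^*\iff X\text{ is a cover}. \tag{9}$$

When $x$ and $y$ are known, every finite term in (8) involves only known states. Thus (8) can be tabulated over pairs of known states. The number of operations is polynomial in the number of revealed arcs and the size of the shape.

**Lemma 3.** *If the hierarchy is non-pathological for $K$, every cover within $K$ reveals an optimal solution.*

Let $(u,v)$ be an arc of the solution in the definition of non-pathological. If $(0,-)\in K$, the shortcut with jump $(u,v)$ and plain subroutes is critical. The cover therefore contains $(0,+,u)$ or $(0,-,v)$. If $(0,-)\notin K$, the shortcut with jump $(u,G)$ and plain subroutes is critical, and the cover contains $(0,+,u)$. In each case the arc is revealed. $\Box$

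**Theorem 4.** *If some optimal solution has $\ell$ arcs, then $\tau_K\le\mathrm{OPT}_K\le\tau_K+\ell$. If the hierarchy is non-pathological for $K$, then $\mathrm{OPT}_K=\tau_K$.*

The lower bound is Theorem 1. For the upper bound, we build into an algorithm a smallest cover $Y$ within $K$ and the given solution.

The algorithm first expands forward the tails of the $\ell$ arcs, in order, skipping any that is not known. Then, while $L<e$, it computes a shortcut from (8). If the support meets $Y$, it makes one expansion in the intersection. Otherwise it makes the expansion of the support in channel $(0,+)$.

Each round makes a new expansion, so the algorithm stops on every hierarchy. By (9), the cheapest revealed path is then optimal.

On the given hierarchy, $e=C^*$ after the first stage. Every shortcut computed afterwards is critical, so every later expansion belongs to $Y$.

In the non-pathological case, omit the first stage. By (9) and Lemma 3, $L=C^*$ implies $e=C^*$. Again every shortcut computed is critical. $\Box$

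We now dispense with advance knowledge of $Y$. Choose positive numbers $\rho_c$, for $c\in K$, such that

$$\sum_{c\in K}1/\rho_c\le1. \tag{10}$$

For an expansion $z$ in channel $c$, write $\rho(z)=\rho_c$, and let $\rho(Y)=\sum_{z\in Y}\rho(z)$. Figure 1 gives the algorithm.

```
Balance(K, rho) {
    /* initially X is empty and every expansion has credit 0 */
    while (L < e) {
        W = the shortcut from I to G given by (8);
        Z = the members of its support in the channels K;
        delta = min over z in Z of rho(z) * (1 - credit(z));
        for each z in Z {
            credit(z) = credit(z) + delta / rho(z);
            if (credit(z) == 1) make expansion z and add it to X;
        }
        recompute L and e;
    }
    return a cheapest revealed path from I to G;
}
```

*Figure 1: Balanced search in a hierarchy*

**Theorem 5.** *Balance is admissible. Under (10), the following hold for every set $Y$ of expansions within $K$.*

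*(a) If $Y$ is a cover, Balance makes at most $\rho(Y)$ expansions in the rounds that begin with $L<C^*$.*

*(b) If $Y$ is a cover and the hierarchy is non-pathological for $K$, it makes at most $\rho(Y)$ expansions in all.*

*(c) If $Y$ is a full cover, it makes at most $\rho(Y)$ expansions in all.*

The set $Z$ is nonempty and disjoint from $X$, so each round makes a new expansion. Hence Balance stops, and by (9) its answer is optimal.

No credit exceeds 1, and each expansion made has credit 1. Since $Z$ has at most one member in each channel, (10) shows that a round distributes at most $\delta$ units of credit. The number of expansions in any initial sequence of rounds is therefore at most the sum of their values of $\delta$.

By Lemma 2, $L$ never decreases. The rounds that begin with $L<C^*$ thus form an initial sequence. In each of them $W$ is critical, so $Z$ contains some $z\in Y$, whose credit rises by $\delta/\rho(z)$. Summing over these rounds,

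$$\sum\delta\ \le\ \sum_{z\in Y}\rho(z)\,\mathrm{credit}(z)\ \le\ \rho(Y).$$

This proves (a). In the non-pathological case there are no other rounds, by (9) and Lemma 3, which proves (b). In every round $W$ is a shortcut of cost at most $C^*$, so the same count over all rounds proves (c). $\Box$

Taking $\rho_c=|K|$ for all $c$ gives (3). We now show that condition (10) cannot be weakened.

**Theorem 6.** *Fix any shape, a set $K$, positive numbers $\rho_c$ for $c\in K$, and a constant $\beta\ge0$. Suppose that an admissible algorithm, possibly randomized, has cost at most $\rho(Y)+\beta$ for every non-pathological hierarchy of this shape and every cover $Y$ within $K$. Then (10) holds.*

Let $M\ge2$. We construct a hierarchy $\mathcal H$ in which each solved model has one state. Each searched model has states $I,a_1,\dots,a_M,b_1,\dots,b_M$, with goal $b_1$. Its arcs are $I\to a_1$, $I\to b_1$, and the *chain arcs*

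$$a_m\to a_{m+1},\qquad b_{m+1}\to b_m\qquad(1\le m<M).$$

The map to a searched child fixes $I$, sends every $a_i$ to $a_1$, and sends every $b_i$ to $b_1$.

Choose $\eta>0$ with $\Psi_t[\eta]\le1$ for all searched $t$. An arc in a model at depth $r$ costs $\eta^r$, except that the base-level arc $I\to b_1$ costs $C>1$.

The images of the ends of an arc either coincide or are joined by an arc out of $I$. Hence (4) holds, and it continues to hold if a chain arc is deleted. In all these hierarchies $C^*=C$ and $H_0(I,G)\le1$, so they are non-pathological.

Choosing a jump of the form $(a_i,b_l)$ in every searched model gives a route from $I$ to $G$ in $\mathcal H$. Its cost is finite and independent of $C$. Take $C$ larger than all these costs. A set of fewer than $M$ expansions is avoided by one of these routes. By Theorem 1, the algorithm makes at least $M$ expansions on $\mathcal H$, with probability one.

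For $c\in K$ and $1\le m<M$, form $\mathcal H_{c,m}$ by deleting one arc. If $c=(t,+)$, delete $a_m\to a_{m+1}$ from $P_t$. If $c=(t,-)$, delete $b_{m+1}\to b_m$. We show that $\mathcal H_{c,m}$ has a small cover.

Consider a critical route whose jump $(u,v)$ in the root has $u\ne I$. Since $g(u)<C$, the state $u$ is an $a$-state. Since $a$-states reach only $a$-states, $v$ is not one. In each searched child, the subroute therefore runs from $a_1$ to $I$ or $b_1$. Having finite cost, it is a shortcut, and its jump again leads from an $a$-state to a state of another kind. By induction this holds in every searched model.

If $c=(t,+)$, the jump in $t$ must then begin in $\{a_1,\dots,a_m\}$. If $c=(t,-)$, it must end in $\{I,b_1,\dots,b_m\}$. So $(0,+,I)$, together with at most $m+1$ expansions in channel $c$, is a cover. The cost on $\mathcal H_{c,m}$ is thus at most $\rho_cm+\beta'$, where $\beta'=\beta+2\max_c\rho_c$.

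In the run on $\mathcal H$, let $T_{c,m}$ be the index of the first expansion that reveals the arc deleted in $\mathcal H_{c,m}$, or $\infty$ if there is none. With the same random choices, the runs on $\mathcal H$ and $\mathcal H_{c,m}$ make the same expansions up to and including this one. If there is none, they coincide entirely. Hence

$$\mathbb E\min(T_{c,m},M)\le\rho_cm+\beta'. \tag{11}$$

An expansion reveals at most one chain arc, so the finite $T_{c,m}$ are distinct positive integers. Therefore

$$\sum_{c\in K}\sum_{m<M}\frac1{\min(T_{c,m},M)}\le1+\ln M+|K|.$$

Taking expectations, and using Jensen's inequality with (11), we obtain

$$\sum_{c\in K}\sum_{m<M}\frac1{\rho_cm+\beta'}\le1+\ln M+|K|.$$

Dividing by $\ln M$ and letting $M\to\infty$ gives (10). $\Box$

In particular, by Theorem 4, a guarantee of $r\cdot\mathrm{OPT}_K+\beta$ on non-pathological hierarchies requires $r\ge|K|$.

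## 6 The Value of Factoring

Let the children of the root be $k$ searched *factors*, combined by addition. Each factor has only solved children, if any, and so has a free heuristic $h_j(x)=H_j(x,G_j)$. In this section all expansions are forward.

Direct $A^\star$ surely expands the set

$$U=\Big\{u:\ g(u)+\sum_jh_j(\phi_ju)<C^*\Big\}.$$

We call the factors *cost effective* if $\tau<|U|$. If they are not, no admissible algorithm makes fewer than $|U|$ expansions. If they are, and the hierarchy is non-pathological, some admissible algorithm does.

For a set $Y$ of states taken from the factors, define

$$r_j(x)=\min\Big\{d_j(x,G_j),\ \min_{w\notin Y}\big(d_j(x,w)+h_j(w)\big)\Big\},$$

where $w$ ranges over states of factor $j$. Say that $Y$ *prunes* $u\in U$ if $g(u)+\sum_jr_j(\phi_ju)\ge C^*$. The *gain* of $Y$ is the number of states it prunes, minus $|Y|$.

**Theorem 7.**

*(a) $|U|-\tau$ is the largest gain of any $Y$. Thus the factors are cost effective if and only if some set of factor states prunes more states than it contains.*

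*(b) Let $k=1$, and let $U'=\{u\in U:g(u)+d_1(\phi_1u,G_1)\ge C^*\}$. Join $u\in U'$ to each factor state $w$ with*

$$g(u)+d_1(\phi_1u,w)+h_1(w)<C^*.$$

*Then $|U|-\tau$ is the number of states of $U'$ left unmatched by a maximum matching in this bipartite graph.*

*(c) For $k=2$, deciding cost effectiveness is NP-complete when the state spaces are listed explicitly with integer costs, even if $h_1=h_2=0$.*

(a) Consider a shortcut from $I$ to $G$, with jump $(u,v)$, that avoids the forward expansions of $Y$. By (5), we may replace $v$ by $G$, moving the subroutes accordingly. We may then replace the second state of any jump in factor $j$ by $G_j$. Neither step raises the cost or changes the forward part of the support.

For a fixed $u$, the least cost of such a shortcut is therefore $g(u)+\sum_jr_j(\phi_ju)$. Lemma 1 and the triangle inequality for $H_j$ give $r_j\ge h_j$. So the base-level states that must be added to $Y$ to form a cover are exactly the unpruned states of $U$.

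(b) A state is pruned exactly when it lies in $U'$ and all its neighbors lie in $Y$. The largest gain is thus $\max_{A\subseteq U'}(|A|-|\Gamma(A)|)$, where $\Gamma(A)$ is the set of neighbors of $A$. The deficiency form of Hall's theorem [13] states that this maximum is the number of vertices of $U'$ missed by a maximum matching.

(c) Membership in NP follows from (a). For hardness we use the NP-complete problem of deciding whether a simple graph has a cut with at least $q$ edges [7]. Let the graph have vertices $1,\dots,n$ and a nonempty edge set $E$. Let $q\ge1$, and put $B=2|E|$.

By a *chain* we mean here a directed path of zero-cost arcs. Factor $j$ has states $I_j$ and $G_j$ and a nonempty chain $Z_j$, with

$$|Z_1|+|Z_2|=nB+q-1.$$

For each vertex $i$, each factor also has a state $x_i$ and a chain $Q_i$ of $B$ states. There are three arcs out of $x_i$: one of cost 0 to the start of $Z_j$, one of cost 2 to the start of $Q_i$, and one of cost 3 to $G_j$. Zero-cost arcs lead from $I_j$ to $G_j$ and to every $x_i$.

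At the base level, $I$ and $G$ map to $I_j$ and $G_j$, and there is an arc $I\to G$ of cost 7. All other states are successors of $I$ with no outgoing arcs:

- For each vertex $i$, there are $2B+2$ *vertex states*, reached at cost 2, with images $(x_i,x_i)$.
- For each ordered pair $(i,l)$ of adjacent vertices, there is one *pair state*, reached at cost 1, with images $(x_i,x_l)$. There are $B$ pair states in all.

Condition (4) holds because $H_0$ vanishes on every arc. The state $I$ is never pruned.

We have $r_j(x_i)=0$ unless $Y$ contains $Z_j$ and the copy of $x_i$ in factor $j$. If it contains them, then $r_j(x_i)=3$ when it also contains that factor's $Q_i$, and $r_j(x_i)=2$ otherwise. Pruning a vertex state requires $r_1+r_2\ge5$, and pruning a pair state requires $r_1=r_2=3$. A set with positive gain must therefore contain $Z_1$ and $Z_2$, and we consider only such sets.

Call $i$ *decided* if $Y$ contains both copies of $x_i$ and exactly one whole copy of $Q_i$. The contribution of $i$ to the gain is the number of its pruned vertex states, less the number of members of $Y$ in the copies of $x_i$ and $Q_i$. This is at most $B$ if $i$ is decided, and at most 0 otherwise. If some vertex is undecided, the gain is at most

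$$(n-1)B+B-(nB+q-1)\le0.$$

If all vertices are decided, the choice of a copy of each $Q_i$ defines a cut, say with $s$ edges. Exactly $s$ pair states are pruned. The gain is at most $s-q+1$, with equality when $Y$ contains nothing superfluous. Every cut arises in this way, so a positive gain is possible exactly when some cut has at least $q$ edges. $\Box$

## 7 Interpretation of Results

Theorem 7(b) identifies the reason for the negative result of [8]. A single model is useless precisely when the states it could prune can be matched to distinct states that must be expanded in order to prune them. For a relaxation, the identity map is such a matching. With two factors an exact condition still exists, but it has no polynomial-time test unless P = NP. Balance does not need to make the test: on non-pathological instances it comes within a factor 3 of the best forward use of the two factors.

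Unequal values of $\rho_c$ allow a doubtful hierarchy to be used at little risk. For $|K|\ge2$, give the channel $(0,+)$ the value $1+\varepsilon$, and give every other channel the value $(|K|-1)(1+1/\varepsilon)$. By Theorems 2 and 3, the states possibly expanded by direct $A^\star$ form a full cover. Balance then never makes more than $1+\varepsilon$ times that number of expansions. On non-pathological instances it also stays within a factor $O(|K|/\varepsilon)$ of $\mathrm{OPT}_K$, for $0<\varepsilon\le1$.

Some qualification about ties is unavoidable, as it is for $A^\star$ itself. Suppose that $I$ has $M$ successors, only one of which has an arc to $G$. Let all costs be 1, and let the only other model be the solved relaxation in which all $M$ have such an arc. Then $\mathrm{OPT}=2$ for forward search, but any one forward algorithm needs $\Omega(M)$ expansions for some position of the arc. Theorem 5(c) is the guarantee that remains. With equal $\rho_c$, for example, forward Balance makes at most $N$ times as many expansions as nested $A^\star$ possibly makes, even when the repeated expansions of the latter are counted once.

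Three limits of the model should be kept in mind. First, we count expansions, as [8] does. The bookkeeping of Balance is polynomial, but we do not claim that its running time is near optimal. Second, we consider a single problem instance, so the cost of a table shared among many instances is not amortized. Third, apart from Corollary 1, the lower bounds apply to algorithms that rely only on (4). An algorithm that knows more about the domain, such as a symmetry or the description of its operators, may do better.

Within these limits, the cost of searching a hierarchy is governed by the size of its smallest cover. Relaxations leave this number unchanged, while merging states and factoring can reduce it. Apart from ties, the price of not knowing in advance where to search is exactly the number of channels.
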